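# Learning multilevel data with mixtures of experts: capacity threshold and minimax theory

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixed mixture of experts (MMoE) model of Fung and Tseung has one scalar random effect per level and is weakly dense among mixed effects models. Denseness says neither how many experts nor how much data are needed. We answer both questions for targets whose conditional density is Hölder smooth and bounded above and below, with no restriction on the dimension or distribution of the random effects.

For hierarchical data with many branches, both answers are $\exp\{(1+o(1))I^*\}$, where $I^*$ is the Shannon capacity of the channel from a group's random effect to its data. Across this threshold the worst-case total variation error falls from one to zero. For every fixed design, crossed or nested, an MMoE estimates the joint law of a group from $m$ groups at the single-observation rate $m^{-s/(2s+D)}$, with no logarithmic loss. Here $s$ is the smoothness and $D$ is the dimension of one observation. With one level and groups of size $n$, the optimal constant in this rate is $\exp\{\Theta(n^{D/(2s+D)})\}$. We also determine how much other groups help in predicting a new group's next outcome.

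**Keywords:** Channel capacity; Metric entropy; Minimax rate; Mixed effects models; Nested random effects.

## 1 Introduction

A mixture of experts (MoE) models a conditional distribution by mixing simple distributions with input-dependent weights (Jacobs et al., 1991). For independent observations, approximation and estimation rates are known (Jiang and Tanner, 1999; Norets and Pati, 2017). Multilevel observations are dependent, because they share unobserved factors such as a school or a policyholder. Random effects were added to the MoE by Yau et al. (2003), Ng and McLachlan (2007) and, recently, Yue et al. (2026).

Building on Fung et al. (2019), Fung and Tseung (2022) proved that a very small architecture is already universal. Their MMoE has one scalar effect per level, which enters only a logit-linear gate. It weakly approximates every continuous mixed effects model, whatever the space of the true effects. They left open the number of experts and convergence in stronger metrics. Their theorem also raises a statistical question: can such a large class be learned from data at all?

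The rates we know of restrict the latent structure. Wei and Nguyen (2020) study finitely many parametric components, Lee and Kennedy (2026) study binomial mixtures, and Fan et al. (2026) assume that all group densities are convex combinations of finitely many densities. For finite mixtures of products of Lipschitz densities, Vandermeulen and Ledent (2021) obtain the one-dimensional rate up to logarithms. Vandermeulen (2023) allows countable mixtures, at a slower rate that depends on the decay of the weights. Chhor et al. (2024) obtain rank-dependent bivariate rates for components that need only be smooth on their own supports. For arbitrary mixtures one can appeal to mixed smoothness (Dũng et al., 2018). This suggests the right power of the sample size, but loses a logarithmic factor whose exponent grows with the group size.

Capacity is known to govern how many inputs are needed to simulate the output of a channel (Wyner, 1975; Han and Verdú, 1993). It also appears in the approximation and learning of Gaussian mixtures (Ma et al., 2024; Romanov et al., 2022). Its order for independent samples from a smoothness class is due to Haussler and Opper (1997) and Yang and Barron (1999).

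This paper makes three contributions. Firstly, we identify the number of experts and the number of groups needed for hierarchical data, with the exact leading constant in the exponent. The two numbers agree to this order. Secondly, we prove that unrestricted random effects do not change the minimax rate, not even by a logarithm, and we find the order of the exponential constant that they cost. Thirdly, we obtain the minimax error of predicting an outcome from a group's history.

Section 2 defines the target models and Section 3 recalls the MMoE. Section 4 presents the capacity threshold and Section 5 the minimax rates. Section 6 gives examples and Section 7 discusses limitations. All proofs are in the appendices.

## 2 Mixed effects models with unrestricted random effects

An observation is $z=(x,y)\in[0,1]^P\times[0,1]^K$, where $P\ge0$ and $K\geq1$. Fix $s>0$ and $B>1$, and put
$$D=P+K,\qquad r=D/s,\qquad \gamma=\frac{D}{2s+D}=\frac r{2+r}.$$
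Let $\mathcal H$ be the set of functions $h:[0,1]^D\to[1/B,B]$ with $\int h(x,y)\,dy=1$ for all $x$ and with $s$-Hölder norm at most $B$. This norm is the maximum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest of them.

The data consist of $m$ independent *groups* of $N$ observations with a common *design*. The design is given by known surjections $c_l:\{1,\dots,N\}\to\{1,\dots,S_l\}$, $l=1,\dots,L$, which assign each observation to a unit at each level. Every unit has its own independent uniform effect in $[0,1]$. The vector $\theta_i\in[0,1]^L$ collects the effects acting on observation $i$.

**Assumption 1.** Given the effects and covariates, the responses are independent with densities $h_{\theta_i}(x_i,\cdot)$, where $\theta\mapsto h_\theta\in\mathcal H$ is measurable.

**Assumption 2.** The covariates are independent and uniform on $[0,1]^P$, and independent of the effects.

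The density of a group is then
$$p(z_1,\dots,z_N)=\mathbb E\prod_{i=1}^N h_{\theta_i}(z_i).\tag{1}$$
For a nonempty $\mathcal H_0\subseteq\mathcal H$, let $\mathcal P(\mathcal H_0)$ be the set of densities (1) with all $h_\theta\in\mathcal H_0$. Write $\mathcal P=\mathcal P(\mathcal H)$.

**Remark 1.** Uniform effects are no restriction, because $\theta\mapsto h_\theta$ need only be measurable. A draw from a probability kernel on a Polish space is a measurable function of the conditioning variable and an independent uniform variable (Kallenberg, 2002, Lemma 3.22). So (1) includes effects in arbitrary Polish spaces, and nested effects that depend on their ancestors.

A *cell* is a maximal set of observations that share all $L$ units. If the cells have sizes $n_1,\dots,n_S$, put
$$\kappa=\sum_{v=1}^S n_v^{\gamma},\qquad\text{so that}\qquad S_l\le S\le\kappa\le N\le\kappa^{1/\gamma}.$$

Positive constants $c,C$ depend only on $(s,B,P,K,L)$ and may change between occurrences. A subscript shows any further dependence. We write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$. We use the standard inequalities $\frac12d_H^2\le \mathrm{TV}\le d_H$ and
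$$\mathrm{KL}(p\|q)\le C\{1+\log\sup(p/q)\}\,d_H^2(p,q).\tag{2}$$

## 3 The mixed mixture of experts

In the MMoE each level-$l$ unit has an independent real effect with a fixed continuous distribution function $\Phi_l$, for example the standard normal. Given $x$ and the effects $w\in\mathbb R^L$ of an observation, its response has density
$$\sum_{j=1}^g\pi_j(x,w)f_0(y;\psi_j),\qquad \pi_j(x,w)=\frac{\exp(\alpha_{j0}+\alpha_j^Tx+\beta_j^Tw)}{\sum_{j'}\exp(\alpha_{j'0}+\alpha_{j'}^Tx+\beta_{j'}^Tw)}.\tag{3}$$
The law of a group is formed as in (1). We take the experts $f_0$ to be products of beta densities. Our lower bound on $g$ holds for arbitrary expert distributions on $[0,1]^K$.

## 4 Capacity theory for hierarchical data

**Definition 1.** A design is *hierarchical* if $S_1=1$ and every level-$(l+1)$ unit lies inside one level-$l$ unit. Its *branches* are the level-2 units, or the single observations if $L=1$. It has *$b$ like branches of size $\nu$* if its $b$ branches have the same design, so that $N=b\nu$.

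Given the top-level effect, like branches are independent with a common density $f$. Let $\mathcal F$ be the set of possible $f$. It equals $\mathcal H_0$ if $L=1$, and otherwise it is the class $\mathcal P(\mathcal H_0)$ for the design of one branch. Every member of $\mathcal P(\mathcal H_0)$ is a mixture of the densities $f^{\otimes b}$, $f\in\mathcal F$, and every finite mixture is a member.

**Definition 2.** The *capacity* is $I^*=\sup_G I(f;Z_1,\dots,Z_b)$. Here $I$ is mutual information, $f$ has a finitely supported distribution $G$ on $\mathcal F$, and the $Z_t$ are independent with density $f$ given $f$.

**Definition 3.** For $0<\epsilon<1$, let $g^*(\epsilon)$ be the least $g$ such that every $p\in\mathcal P(\mathcal H_0)$ is within total variation $\epsilon$ of an MMoE with at most $g$ experts. Let $m^*(\epsilon)$ be the least $m\ge1$ for which some density estimator has $\mathbb E\,\mathrm{TV}(\hat p,p)\le\epsilon$ for all $p\in\mathcal P(\mathcal H_0)$.

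**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For every $\epsilon\in(0,1)$, every nonempty $\mathcal H_0\subseteq\mathcal H$, and every hierarchical design with $b$ like branches of size $\nu$,*
$$|\log g^*(\epsilon)-I^*|+|\log m^*(\epsilon)-I^*|\le C_\epsilon\Delta,\qquad \Delta=\nu^{1/3}(I^*)^{2/3}+\nu\log(eN).$$

The proof is in Appendix B. The leading term does not depend on $\epsilon$, so there is a cutoff whenever $I^*/(\nu\log eN)\to\infty$. Fix $\eta>0$. With $e^{(1-\eta)I^*}$ experts or groups, the worst-case error tends to one. With $e^{(1+\eta)I^*}$, it tends to zero.

We next evaluate $I^*$ for the full class.

**Definition 4.** A hierarchical design is *regular* if its $S$ cells have a common size $n$ and $S\le\exp(\mu n^\gamma)$. The constant $\mu=\mu(s,B,P,K)>0$ is fixed in Appendix C.

Every one-level hierarchical design is regular.

**Proposition 1.** *In Theorem 1 let $\mathcal H_0=\mathcal H$. Then $cN^\gamma\le I^*\le C\min\{\kappa,\ e^{C\nu}b^\gamma\}$. If the design is regular, then $I^*\ge c\kappa$.*

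In particular, $I^*\asymp b^\gamma$ and the cutoff occurs for every fixed branch design as $b\to\infty$.

## 5 Minimax theory

### 5.1 Estimation of the joint law

Here the design is arbitrary and may contain crossed levels. Let $v(i)$ be the cell of observation $i$. Let $\bar{\mathcal P}\supseteq\mathcal P$ be the set of all mixtures of the densities $\prod_ih^{v(i)}(z_i)$ with $(h^1,\dots,h^S)\in\mathcal H^S$. The key fact is that this class has entropy of the same order in $\epsilon$ as $\mathcal H$ itself.

**Proposition 2.** *For $0<\epsilon\le1$, every subset of $\bar{\mathcal P}$ contains an $\epsilon$-net for $d_H$ of log-cardinality at most $e^{C\kappa}\epsilon^{-r}$.*

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) For every design and every $m$ there is a finite family of MMoE models, each with at most $(e^\kappa m)^C$ experts, over which the maximum likelihood estimator satisfies*
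$$\sup_{p\in\mathcal P}\mathbb E\,d_H^2(\hat p,p)\le e^{C\kappa}m^{-2s/(2s+D)}.$$

*(b) For every design and every estimator, $\sup_{p\in\mathcal P}\mathbb E\,\mathrm{TV}(\hat p,p)\ge c(mN)^{-s/(2s+D)}$. If the design is regular, then*
$$\sup_{p\in\mathcal P}\mathbb E\,\mathrm{TV}(\hat p,p)\ge c\min\{1,\ e^{c\kappa}m^{-s/(2s+D)}\}.$$

For a fixed design the minimax rate is therefore exactly that of a single observation. For regular designs and small $\epsilon$, accuracy $\epsilon$ takes $e^{\Theta(\kappa)}\epsilon^{-(2s+D)/s}$ groups, up to constant factors.

When $s>D/2$, the rate needs neither a sieve nor any knowledge of the covariate distribution.

**Theorem 3.** *Suppose that Assumption 1 holds and $s>D/2$. Let $(x_1,\dots,x_N)$ have any joint distribution, independent of the effects, and read (1) as a conditional density. If $\hat p\in\mathcal P$ has log-likelihood within $1$ of the supremum over $\mathcal P$, then*
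$$\mathbb E\,d(\hat p,p)\le C_Nm^{-s/(2s+D)},$$
*where $d^2$ is the conditional squared Hellinger distance averaged over the covariates.*

### 5.2 Prediction from a group's history

Consider the one-level hierarchical design with $N=n\ge2$. We observe $m$ complete groups and the first $n-1$ observations of a new group. An oracle who knows the model predicts with $p(\cdot\mid z_1,\dots,z_{n-1})$. Define
$$\mathcal R(m,n)=\inf_{\hat h}\sup_{p\in\mathcal P}\mathbb E\,\mathrm{TV}\big(\hat h,\ p(\cdot\mid z_1,\dots,z_{n-1})\big).$$

**Theorem 4.** *Under Assumptions 1 and 2,*
$$c\big(n+me^{-cn^\gamma}\big)^{-s/(2s+D)}\le\mathcal R(m,n)\le C\big(n+me^{-Cn^\gamma}\big)^{-s/(2s+D)}.$$

This is a nonparametric analogue of a credibility formula. In the worst case, each other group is worth $e^{-\Theta(n^\gamma)}$ observations of the group's own history.

## 6 Illustration

Take $P=K=1$ and $s=2$, so that $\gamma=1/3$.

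*Repeated measurements.* For groups of $n$ observations, smoothness of the joint density alone gives the rate $m^{-1/(n+2)}$. The true rate is $m^{-1/3}$ for every $n$. If $n$ grows, the rate remains $m^{-1/3+o(1)}$ while $n=o(\log^3m)$. When $n/\log^3m\to\infty$, the minimax error tends to one, and other groups no longer improve the order of the prediction error.

*Schools.* For schools with $n$ classes of $n$ pupils, $I^*\asymp n^{4/3}$ and $\Delta=O(n^{11/9})$. So the cutoff occurs although the branches grow.

*Finite-dimensional effects.* Let $L=1$ and let $\mathcal H_0$ be a compact $d$-parameter family satisfying the conditions of Clarke and Barron (1994). They show that $I^*=\frac d2\log n+O(1)$. For large $n$, Theorem 1 places $g^*(\epsilon)$ between $n^{d/2-C_\epsilon}$ and $n^{d/2+C_\epsilon}$, with $C_\epsilon$ independent of $d$. This is the cost of representing $d$ random effects by one.

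## 7 Discussions

Arbitrary random effects can be learned at the rate of independent data, and one scalar effect per level suffices to attain that rate. The cost is a factor exponential in the information that a group carries about its effects. For hierarchical designs in the cutoff regime, the MMoE pays this factor in experts, and every method pays it in groups.

The results have several limitations. They are worst-case statements about densities bounded above and below, with $s$ and $B$ known. The estimators are not claimed to be computationally efficient. Theorem 1 gives a cutoff only when $I^*\gg\nu\log(eN)$, and the factor $e^{\Theta(\kappa)}$ is proved sharp only for regular designs. Finally, crossed levels are allowed within independent groups, but a single connected crossed data set is not covered.

## Appendix A. Proof of Proposition 2 and approximation lemmas

For a set $T$ in a normed space, let $\mathcal E(T,\epsilon)$ be the logarithm of the least number of closed $\epsilon$-balls covering it. Put $[T]=\sup_{\epsilon>0}\epsilon^r\mathcal E(T,\epsilon)$. Taking closures changes neither quantity. For Minkowski sums of sets with $\sum_i\sup_{t\in T_i}\|t\|<\infty$,
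$$\mathcal E\Big(\sum_iT_i,\,2\sum_i\epsilon_i\Big)\le\sum_i\mathcal E(T_i,\epsilon_i),\qquad\Big[\sum_iT_i\Big]\le2^r\Big(\sum_i[T_i]^{1/(1+r)}\Big)^{1+r}.\tag{4}$$
The first inequality follows by adding nets and discarding a small tail. The second follows by taking $\epsilon_i$ proportional to $[T_i]^{1/(1+r)}$.

### A.1 Step 1: The convex hull of a polynomial image

**Lemma 1.** *Let $d\geq1$ and let $W_0,W_1,\dots$ be subspaces of a normed space $E$ with $\dim W_j\le d2^j$. Let $U\subseteq E$ be the set of sums $\sum_ju_j$ with $u_j\in W_j$ and $\|u_j\|\le2^{-j/r}$. If $Q$ is a probability measure and $\Psi:E^k\to L^4(Q)$ is symmetric and $k$-linear with norm at most $a$, then*
$$\big[\operatorname{conv}\{\Psi(u,\dots,u):u\in U\}\big]\le e^{C(d+k)}a^r.$$

*Proof.* By scaling let $a=1$. For $\mathbf j=(j_1,\dots,j_{k-1})$ and $j\ge\max\mathbf j$, let $T_{\mathbf j,j}$ be the convex hull of all the elements $\pm\Psi(u_{j_1},\dots,u_{j_{k-1}},u_j)$. When $k=1$, $\mathbf j$ is empty and $j\geq0$. This set has radius at most $\rho=2^{-(|\mathbf j|+j)/r}$, where $|\mathbf j|=\sum_i j_i$. Expand $\Psi(u,\dots,u)$ and move the first largest index to the last place. This shows that the hull in the lemma lies in $k\sum_{\mathbf j}\sum_jT_{\mathbf j,j}$.

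Put $\eta=\min(1,r)/12$. We bound $\mathcal E(T_{\mathbf j,j},\rho/t)$ for $t\ge1$ in two ways.

*By dimension.* Let $k_l$ entries of $\mathbf j$ equal $l$, and let $d_l=\dim W_l$. By symmetry, $T_{\mathbf j,j}$ spans a space of dimension at most $d_j\prod_l\binom{d_l+k_l-1}{k_l}$. With $x_l=2^{-1-(1+\eta)l}$,
$$\binom{d_l+k_l-1}{k_l}x_l^{k_l}\le(1-x_l)^{-d_l}\le e^{2d_lx_l},\qquad\sum_l2d_lx_l\le Cd.$$
The volume bound therefore gives
$$\mathcal E(T_{\mathbf j,j},\rho/t)\le e^{C(d+k)}\,2^j\,2^{(1+\eta)|\mathbf j|}\log(3t).\tag{5}$$

*By sampling.* The unit ball of $W_l$ lies in twice the convex hull of a $\frac12$-net of at most $5^{d_l}$ of its points. By multilinearity, $T_{\mathbf j,j}$ lies in the convex hull of at most $5^{kd2^j}$ points of norm at most $2^k\rho$.

We use Maurey's argument (Pisier, 1981). Independent copies of a centred variable $X$ satisfy $\mathbb E(\sum_{i\le R}X_i)^4\le3R^2\,\mathbb EX^4$. Integrating this against $Q$ shows that every point of the hull is within $3\cdot2^k\rho/\sqrt R$ of an average of $R$ of those points. Taking $R=\lceil9\cdot4^kt^2\rceil$ gives
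$$\mathcal E(T_{\mathbf j,j},\rho/t)\le e^{C(d+k)}\,2^j\,t^2.\tag{6}$$

The geometric mean of (5) and (6), with weights $1-\eta$ and $\eta$, yields
$$\mathcal E(T_{\mathbf j,j},\rho/t)\le e^{C(d+k)}\,2^j\,2^{(1-\eta^2)|\mathbf j|}\,t^{3\eta}.$$

Fix $\mathbf j$ and $\epsilon>0$. Define the real number $j_*$ by $2^{j_*}=\epsilon^{-r}2^{-|\mathbf j|}$, and cover $T_{\mathbf j,j}$ at radius $\epsilon_j=\epsilon2^{-|j-j_*|/r}$. For $j\ge j_*$ we have $\epsilon_j=\rho$, so one ball suffices. For $j<j_*$ we have $t=2^{2(j_*-j)/r}$, so $2^jt^{3\eta}\le2^{j_*}2^{-(j_*-j)/2}$. Since $\sum_j\epsilon_j\le C\epsilon$, the first part of (4) gives
$$\Big[\sum_jT_{\mathbf j,j}\Big]\le e^{C(d+k)}2^{-\eta^2|\mathbf j|}.$$
Finally $\sum_{\mathbf j}2^{-\eta^2|\mathbf j|/(1+r)}\le C^k$, and the second part of (4) finishes the proof. ∎

The gain $2^{-\eta^2|\mathbf j|}$ is what removes the logarithmic factors of mixed smoothness.

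### A.2 Step 2: Localizing the mixture

We use two classical facts, valid for real $J\ge1$.

- $\mathcal H$ splits into at most $e^{CJ}$ Borel sets of sup-norm diameter at most $J^{-1/r}$ (Kolmogorov and Tikhomirov, 1959).
- By Taylor expansion, a space $\mathcal V_J$ of piecewise polynomials of dimension at most $CJ$ approximates each $h\in\mathcal H$ uniformly within $CJ^{-1/r}$.

Put $J_v=n_v^\gamma$, so that $n_vJ_v^{-2/r}=J_v$. Applying the first fact in each cell splits $\mathcal H^S$ into at most $e^{C\kappa}$ *blocks*. Fix a block and a point $(h_0^v)$ in it, and let $Q=\prod_ih_0^{v(i)}(z_i)$.

Let $E$ consist of the tuples $u=(u^v)$ of bounded functions with $\int u^vh_0^v=0$. Define
$$\|u\|^2=\sum_vn_v\|u^v\|_\infty^2,\qquad\Lambda(u)=\prod_i\{1+u^{v(i)}(z_i)\}.$$
A point of the block has density $Q\Lambda(u)$, where $u^v=(h^v-h_0^v)/h_0^v$.

Telescoping the approximations from the spaces $\mathcal V_{J_v2^j}$ gives $h^v-h_0^v=\sum_{j\ge0}\phi_j^v$. Each $\phi_j^v$ lies in a fixed space of dimension at most $CJ_v2^j$, and $\|\phi_j^v\|_\infty\le C(J_v2^j)^{-1/r}$. For $j=0$ this uses the diameter of the block. Put $u_j^v=(\phi_j^v-\int\phi_j^v)/h_0^v$. Then $u_j\in E$, $u=\sum_ju_j$ and $\|u_j\|\le C\sqrt\kappa\,2^{-j/r}$. Hence
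$$u\in C\sqrt\kappa\,U,\quad\text{with $U$ as in Lemma 1 and } d=C\kappa.\tag{7}$$

### A.3 Step 3: Summing over degrees

A centred complex variable with $|X|\le a$ satisfies $\mathbb E|1+X|^4\le1+6a^2+4a^3+a^4\le e^{8a^2}$. By independence, also for complex $u$,
$$\|\Lambda(u)\|_{L^4(Q)}\le e^{2\|u\|^2}.\tag{8}$$

Write $\Lambda(u)=1+\sum_{k=1}^N\Psi_k(u,\dots,u)$ with $\Psi_k$ symmetric and $k$-linear. For unit vectors $u_{(1)},\dots,u_{(k)}$, the coefficient of $\zeta_1\cdots\zeta_k$ in $\Lambda(\sum_l\zeta_lu_{(l)})$ is $k!\,\Psi_k(u_{(1)},\dots,u_{(k)})$. Cauchy's formula on $|\zeta_l|=k^{-1/2}$ and (8) give
$$\|\Psi_k\|\le k^{k/2}e^{2k}/k!\le C^k/\sqrt{k!}.$$

Let $T$ be the set of ratios $p/Q$ for mixtures $p$ supported on the block. By (4), (7) and Lemma 1,
$$[T]\le e^{C\kappa}\Big(\sum_{k\ge1}\big\{(C\kappa)^k/k!\big\}^{r/(2+2r)}\Big)^{1+r}\le e^{C\kappa}$$
in $L^4(Q)$. The last step uses $x^k/k!\le2^{-k}e^{2x}$.

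### A.4 Step 4: Passing to the Hellinger distance

On the block $1+u^v\ge B^{-2}$, so $(1+u^v)^{-2}\le1-2u^v+C(u^v)^2$. Hence $\mathbb E_Q\Lambda(u)^{-2}\le e^{C\kappa}$. By Jensen's inequality, $\mathbb E_Qt^{-2}\le e^{C\kappa}$ for all $t\in T$. For $t,t'\in T$, Cauchy–Schwarz gives
$$d_H^2(Qt,Qt')\le\mathbb E_Q\frac{(t-t')^2}{t}\le e^{C\kappa}\|t-t'\|_{L^4(Q)}^2.$$
So the mixtures on each block have a Hellinger $\epsilon$-net of log-cardinality at most $e^{C\kappa}\epsilon^{-r}$.

A general member of $\bar{\mathcal P}$ is $\sum_a\omega_ap_a$, with one term per block, and
$$d_H\Big(\sum_a\omega_ap_a,\sum_a\omega'_ap'_a\Big)\le d_H(\omega,\omega')+\max_ad_H(p_a,p'_a).$$
The weight vectors have an $\epsilon$-net of log-cardinality at most $e^{C\kappa}\log(3/\epsilon)$. Combining the nets proves the bound for $\bar{\mathcal P}$. Halving the radius lets us choose the centres in any given subset. This proves Proposition 2. ∎

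### A.5 Step 5: Realizing a model by an MMoE

Call a model *discrete with $(R_1,\dots,R_L)$ values* if $h_\theta$ depends only on $\mathbf a=(\lceil R_l\theta_l\rceil)_{l\le L}$.

**Lemma 2.** *For $0<\delta<1$ there is $R\le e^{C\kappa}\delta^{-2}$ such that every $p\in\mathcal P$ is within total variation $\delta$ of a discrete model with $R$ values at each level.*

*Proof.* Let $\ell=\prod_ih_{\theta_i}(z_i)$, so that $p=\mathbb E\ell$. Splitting over blocks and using Cauchy–Schwarz and (8) gives $\int(\mathbb E\ell^2)^{1/2}\le e^{C\kappa}$.

For each level draw a list of $R$ independent uniform values. Let each unit choose its effect uniformly from its level's list. For fixed lists this is a discrete model. Two units choose the same entry with probability at most $LS^2/R$. Conditionally on no such collision, the density $\bar p$ is the average of $\ell$ over injective choices.

As in Hoeffding (1963), permute each list and cut from it $\lfloor R/S\rfloor$ disjoint pieces of length $S_l$. This writes $\bar p$ as an average, over permutations, of means of $\lfloor R/S\rfloor$ independent copies of $\ell$. Thus $\mathbb E\|\bar p-p\|_1\le e^{C\kappa}\lfloor R/S\rfloor^{-1/2}$, and some choice of lists proves the lemma. ∎

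**Lemma 3.** *For $0<\delta<1$, a discrete model is within total variation $\delta$ of an MMoE with at most $R_1\cdots R_L(eN/\delta)^C$ experts whose conditional density (3) takes values in $[1/B,B]$.*

*Proof.* We sharpen the gates as in Fung and Tseung (2022). Cut $[0,1]^P$ and $[0,1]^K$ into cubes of side $1/M$. Let $x_q$ be the centres of the former, and let $Y_k$, $k\in\{0,\dots,M-1\}^K$, be the latter. Choose $w^*_{l,a}$ with $\Phi_l(w^*_{l,a})=a/R_l$ for $1\le a<R_l$. Expert $(\mathbf a,q,k)$ has density
$$\prod_{t=1}^KM\binom{M-1}{k_t}y_t^{k_t}(1-y_t)^{M-1-k_t}$$
and logit
$$\log\int_{Y_k}h_{\mathbf a}(x_q,y)\,dy+u\,(2x_q^Tx-\|x_q\|^2)+u\sum_l\sum_{a<a_l}(w_l-w^*_{l,a}).$$

The integrals sum to one over $k$. Hence (3) is a weighted average over $(\mathbf a,q)$ of $\mathbb Eh_{\mathbf a}(x_q,Y')$. Here $Y'$ is uniform on $Y_k$, and the $k_t$ are independent $\mathrm{Binomial}(M-1,y_t)$ variables. In particular (3) lies in $[1/B,B]$.

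As $u\to\infty$, the weight concentrates almost surely on the $x_q$ nearest to $x$ and on $a_l=\lceil R_l\Phi_l(w_l)\rceil$. Since $\mathbb E\|Y'-y\|^2\le C/M$, the limit is within $CM^{-(s\wedge1)/2}$ of $h_{\mathbf a}(x,y)$. By dominated convergence, the limiting total variation error for a group is at most $CNM^{-(s\wedge1)/2}$. Choose $M$ to make this at most $\delta/2$, and then take $u$ large. ∎

## Appendix B. Proof of Theorem 1

Put $\delta=\min(\epsilon,1-\epsilon)/10$.

### B.1 Step 1: Concentration of the information density

Let $\mathcal F_0\subseteq\mathcal F$ be finite and let $G$ be a distribution on it. Define
$$Q_t=\sum_fG(f)f^{\otimes t},\qquad\iota_t=\log\frac{f^{\otimes t}}{Q_t}(Z_1,\dots,Z_t),\qquad\mathsf d_t(f)=\mathbb E_f\,\mathrm{KL}\big(f\,\|\,Q_t(\cdot\mid Z_{<t})\big).$$
Then $\mathbb E_f\iota_t=\sum_{j\le t}\mathsf d_j(f)$. The $G$-average of $\mathsf d_t$ is $I(f;Z_t\mid Z_{<t})$. This is nonincreasing in $t$, by exchangeability and because conditioning reduces entropy.

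Let $I_t$ be the capacity of $\mathcal F_0$ with $t$ branches. It follows that $I_t/t$ is nonincreasing. For a maximizing $G$, the first-order conditions give $\mathbb E_f\iota_t\le I_t$ for all $f\in\mathcal F_0$, with equality when $G(f)>0$ (Gallager, 1968, Theorem 4.5.1).

The increment $X=\iota_t-\iota_{t-1}$ satisfies $|X|\le2\nu\log B$ and $\mathbb E_fe^{-X}=1$. The first property also gives $I^*\le Cb\nu$. The elementary inequality $e^{-x}-1+x\ge x^2/(2+|x|)$ yields $\mathbb E_fX^2\le C\nu\,\mathsf d_t(f)$. Since $\iota_t$ is symmetric in $Z_1,\dots,Z_t$, the Efron–Stein inequality gives
$$\operatorname{Var}_f\iota_t\le t\,\mathbb E_fX^2\le C\nu t\,\mathsf d_t(f).\tag{9}$$
Variance bounds for information densities are used in a similar way by Polyanskiy and Verdú (2014).

### B.2 Step 2: Reducing to about $e^{I^*}$ atoms

By Proposition 2, $\mathcal F$ contains a total variation $(\delta/b)$-net $\mathcal F_0$ with $\log|\mathcal F_0|\le e^{C\nu}(b/\delta)^r$. Every $p\in\mathcal P(\mathcal H_0)$ is within $\delta$ of a mixture $p'$ of the $f^{\otimes b}$, $f\in\mathcal F_0$.

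We need (9) to be small for every $f$, so we lengthen the group slightly. Put
$$\bar I=\max(I^*,\nu),\qquad k=\lceil b(\nu/\bar I)^{1/3}\rceil\le b,$$
and let $G$ attain $I_{b+k}$. Then
$$I_{b+k}\le(1+k/b)I^*\le\min\{2I^*,\ I^*+C\Delta\}.$$
For each $f\in\mathcal F_0$, the nonnegative numbers $\mathsf d_t(f)$, $t\le b+k$, sum to at most $I_{b+k}$. So some $t\in(b,b+k]$ has $\mathsf d_t(f)\le2I^*/k$. For this $t$,
$$\mathbb E_f\iota_t\le I^*+C\Delta,\qquad\operatorname{Var}_f\iota_t\le C\nu^{2/3}\bar I^{4/3}\le C\Delta^2.$$
With $\lambda=I^*+C_\epsilon\Delta$, Chebyshev's inequality gives $\int(f^{\otimes t}-e^\lambda Q_t)_+\le\delta$. Integrating out the last $t-b$ branches,
$$\int(f^{\otimes b}-e^\lambda Q_b)_+\le\delta\qquad\text{for all }f\in\mathcal F_0.\tag{10}$$

We now apply soft covering (Wyner, 1975; Han and Verdú, 1993). Draw $f_1,\dots,f_R$ independently from the mixing distribution of $p'$, where $R=\lceil e^\lambda/\delta^2\rceil$. Put $\tilde f_j=\min(f_j^{\otimes b},e^\lambda Q_b)$. Then
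$$\mathbb E\Big\|\frac1R\sum_j\tilde f_j-\mathbb E\tilde f_1\Big\|_1\le R^{-1/2}\int(e^\lambda Q_b\,p')^{1/2}\le\delta.$$
Together with (10), this shows that every $p$ is within total variation $3\delta$ of the set
$$\mathcal Q=\Big\{\frac1R\sum_{j=1}^Rf_j^{\otimes b}:f_j\in\mathcal F_0\Big\}.$$

### B.3 Step 3: The upper bounds

If $L\geq2$, use Lemma 2 to replace each $f_j$ by a discrete model at accuracy $\delta/b$. Each member of $\mathcal Q$ is then within $\delta$ of a discrete model with $R$ values at the top level and at most $e^{C\nu}(b/\delta)^2$ at each other level. If $L=1$, it is already discrete. Lemma 3 gives an MMoE within $5\delta\le\epsilon$ of $p$, and so
$$\log g^*(\epsilon)\le\log R+C_\epsilon\nu\log(eN)\le I^*+C_\epsilon\Delta.$$

The minimum distance estimator over a finite class satisfies
$$\mathbb E\,\mathrm{TV}(\hat p,p)\le3\min_{q\in\mathcal Q}\mathrm{TV}(q,p)+C\sqrt{\log(2|\mathcal Q|)/m}$$
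(Devroye and Lugosi, 2001, Chapter 6). Here $\log|\mathcal Q|\le R\log|\mathcal F_0|$. So the risk is at most $10\delta\le\epsilon$ once $\log m\ge I^*+C_\epsilon\Delta$.

### B.4 Step 4: The lower bound on the number of groups

**Lemma 4.** *Let $a\sim G$ index densities $p_a$ and sets $\Gamma_a$. Suppose that $\mathbb E\int_{\Gamma_a^c}p_a\le\delta$ and that $\mathbb P(z\in\Gamma_a)\le e^{-\lambda}$ for every $z$. Draw $a_1,\dots,a_R$ independently from $G$ and put $\bar p=R^{-1}\sum_jp_{a_j}$.*

*(i) Every estimator based on $m$ draws from $\bar p$ has $\mathbb E\,\mathrm{TV}(\hat p,\bar p)\ge1-\delta-Re^{-\lambda}-m/R$.*

*(ii) For every fixed density $q$, $\ \mathbb P\{\mathrm{TV}(q,\bar p)\le1-2\delta-Re^{-\lambda}\}\le e^{-2R\delta^2}$.*

*Proof.* We have $1-\mathrm{TV}(q,\bar p)\le\sum_jX_j$, where $X_j=\int\min(q,p_{a_j}/R)\in[0,1/R]$. If $a_j$ is independent of $q$, splitting the integral over $\Gamma_{a_j}$ and its complement gives $\mathbb EX_j\le e^{-\lambda}+\delta/R$. Hoeffding's inequality proves (ii).

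For (i), generate each draw by first choosing an index $j$, and condition on these indices. At most $m$ indices are used, and the other $a_j$ are independent of $\hat p$. ∎

Now choose a finite $\mathcal F_0$ with $I_b\ge I^*-1$, and let $G$ attain $I_b$. For $f\sim G$, the conditional mean $\mathbb E_f\iota_b$ is the constant $I_b$. By (9) and the monotonicity in Step 1,
$$\operatorname{Var}\iota_b\le C\nu b\,I(f;Z_b\mid Z_{<b})\le C\nu I^*\le C\Delta^2.$$
Take $\lambda=I^*-C_\epsilon\Delta$ and $\Gamma_f=\{f^{\otimes b}>e^\lambda Q_b\}$. The two hypotheses of Lemma 4 hold by Chebyshev's and Markov's inequalities, respectively.

Put $R=\lfloor\delta e^\lambda\rfloor$. If $R=0$, then $I^*\le C_\epsilon\Delta$ and both lower bounds are trivial. Otherwise $\bar p\in\mathcal P(\mathcal H_0)$, and part (i) gives $m^*(\epsilon)\ge8\delta R$. Hence $\log m^*(\epsilon)\ge I^*-C_\epsilon\Delta$.

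### B.5 Step 5: The lower bound on the number of experts

Take an MMoE with $g$ arbitrary experts. Let $q_t$ be the law of a branch when the top-level effect equals $t$. Each $\pi_j$ is log-concave in $w_1$ and takes values in $[0,1]$, so its total variation in $w_1$ is at most $2$. Averaging over $(x,w_2,\dots,w_L)$,
$$\tau(t)=\mathbb E\sum_j\int_{-\infty}^t\Big|\frac{\partial\pi_j}{\partial w_1}\Big|\,dw_1\le2g.$$
Using the same covariates and lower-level effects under both laws gives
$$\mathrm{TV}(q_t^{\otimes b},q_{t'}^{\otimes b})\le N|\tau(t)-\tau(t')|.$$
So the MMoE is within $\delta$ of a mixture of at most $R'=2gN/\delta+1$ of the laws $q_t^{\otimes b}$.

Cut $[0,1]^D$ into cubes of side $1/M$. Let $\Pi$ be the Markov kernel that replaces each observation by a uniform point of its cube. For all $p\in\mathcal P$ we have $\mathrm{TV}(p,\Pi p)\le CNM^{-(s\wedge1)}$, which is at most $\delta$ for some $M\le(eN/\delta)^C$.

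The kernel $\Pi$ does not increase total variation. It maps each $q_t$ to a histogram with $M^{D\nu}$ bins. Mixtures of at most $R'$ $b$-fold powers of such histograms have a $\delta$-net $\mathcal Q'$ with
$$\log|\mathcal Q'|\le CR'M^{D\nu}\log(eb/\delta)\le g\exp\{C_\epsilon\nu\log(eN)\}.$$

If $g=g^*(\epsilon)$, every member of $\mathcal P(\mathcal H_0)$ is within $\epsilon+3\delta\le1-3\delta$ of $\mathcal Q'$. This applies to every realization of $\bar p$ in Step 4. Lemma 4(ii) and a union bound force $\log|\mathcal Q'|\ge2R\delta^2$. Hence $\log g^*(\epsilon)\ge I^*-C_\epsilon\Delta$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Step 1: The upper bound

Let $\epsilon=m^{-1/(2+r)}$ and take the $\epsilon$-net of $\mathcal P$ from Proposition 2. By Lemmas 2 and 3, replace each member by an MMoE within total variation $\epsilon^2$, with at most $(e^\kappa m)^C$ experts. Call the resulting family $\mathcal Q$. Its members are at least $B^{-N}$. By (2), every $p\in\mathcal P$ therefore has some $q_0\in\mathcal Q$ with $\mathrm{KL}(p\|q_0)\le CN\epsilon^2$.

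We use the likelihood argument of Barron and Cover (1991). Write $\mathrm{af}(q)=\int\sqrt{pq}$, and let $\mathbf Z_1,\dots,\mathbf Z_m$ be the groups. Then
$$\mathbb E\sum_{q\in\mathcal Q}\mathrm{af}(q)^{-m}\prod_t\sqrt{(q/p)(\mathbf Z_t)}=|\mathcal Q|.$$
Keep only the term $q=\hat p$, whose likelihood is at least that of $q_0$, and apply Jensen's inequality to the logarithm. This gives
$$\mathbb E\,d_H^2(\hat p,p)\le-2\,\mathbb E\log\mathrm{af}(\hat p)\le\mathrm{KL}(p\|q_0)+\frac{2\log|\mathcal Q|}m\le e^{C\kappa}\epsilon^2,$$
which proves (a).

### C.2 Step 2: Constructing exponentially many recognizable types

Fix a nonzero smooth function $\varphi$ supported inside $(0,1)^D$ with $\int\varphi\,dy_1=0$. Cut $[0,1]^D$ into cubes of side $1/(2M)$. Each of the halves $\{y_1<\frac12\}$ and $\{y_1>\frac12\}$ contains $d=(2M)^D/2$ cubes. Every interval $[J,2^DJ]$ with $J\ge1$ contains such a $d$.

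For $\sigma\in\{\pm1\}^d$, let $\varphi_\sigma^-$ equal $\xi d^{-1/r}\sigma_k\varphi(2M(z-z_k))$ on the $k$th cube of the first half, whose lowest corner is $z_k$, and zero elsewhere. Define $\varphi_\sigma^+$ likewise on the second half. If the constant $\xi$ is small, then $1+\varphi_\sigma^-+\varphi_{\sigma'}^+$ lies in $\mathcal H$ and takes values in $[\frac12,\frac32]$. This holds even when the two halves use different values of $d$. The first half will identify a group's type, and the second will hold details specific to that type.

Let the design be regular and put $J=n^\gamma$, so that $\kappa=SJ$. On the first half take $d\in[J,2^DJ]$. The Varshamov–Gilbert bound gives at least $e^{d/8}$ sign vectors, called *signatures*, at mutual Hamming distance at least $d/4$.

Replace each observation in the second half by a blank. The law of the result depends only on the signature, and distinct signatures give squared Hellinger distance at least $cd^{-2/r}$. For $n\geq2$, the Hellinger affinity for $n-1$ observations is thus at most $e^{-4\mu J}$, for some constant $\mu\in(0,1/32]$. This defines $\mu$.

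Choose a prime $V\in[e^{\mu J},2e^{\mu J}]$, so that $V\ge S$. For large $n$ there are enough signatures to assign one to each pair in $\{1,\dots,S\}\times\mathbb F_V$. A *type* is a polynomial $a$ over $\mathbb F_V$ of degree less than $\lceil S/8\rceil$. The number of types is
$$A=V^{\lceil S/8\rceil}\ge e^{\mu\kappa/8}.$$
The top-level effect selects a uniform type $a$. Each cell uses its own effect to select a uniform $k\in\{1,\dots,S\}$, and takes the signature of $(k,a(k))$. No such choice is needed when $S=1$.

From the first $N-1$ observations, maximum likelihood recovers all $S$ signatures except with probability at most $S^2Ve^{-4\mu J}\le2e^{-\mu J}$. They determine $a$ if at least $\lceil S/8\rceil$ distinct values of $k$ occur. This is certain for $S\le8$, and otherwise fails with probability at most $2^S8^{-S}\le4^{-9}$.

So for $n\ge n_0$ there is a decoder $\hat a(z_1,\dots,z_{N-1})$ with error probability at most $1/100$, whatever is placed on the second half. For $n<n_0$, where $\kappa\le C$, use $A=1$ and no signature. Do the same for the claim about arbitrary designs.

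### C.3 Step 3: A lower bound for prediction

Put $T=N+mN/A$, and on the second half take $d'\in[T^\gamma,2^DT^\gamma]$. Give type $a$ the perturbation $\varphi^+_{\sigma_a}$, where all the signs $\sigma_{a,k}$ are independent and uniform. The norm $\omega=\|\varphi^+_\sigma\|_1$ does not depend on $\sigma$, and $\omega\ge cT^{-s/(2s+D)}$.

Let $\hat h$ depend on $m$ groups and on the first $N-1$ observations of a new group of type $a$. We apply Assouad's method (Tsybakov, 2009). Condition on $a$, and reveal all effects and all signs except $\sigma_{a,k}$. The expected number of observations of type $a$ is at most $T$. Each contributes at most $C\xi^2(d')^{-1-2/r}\le C\xi^2/T$ to the Kullback–Leibler divergence between the two values of the sign.

For small $\xi$, Pinsker's inequality bounds the total variation distance by $\frac12$. The two hypotheses differ by $2\omega/d'$ in $L^1$ on cube $k$, so the mean loss there is at least $\omega/(2d')$. Writing $\|\cdot\|_+$ for the $L^1$ norm on the second half,
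$$\mathbb E\|\hat h-1-\varphi^+_{\sigma_a}\|_+\ge\omega/2.$$

For fixed signs, the oracle predictor on this half is $1+\mathbb E(\varphi^+_{\sigma_a}\mid z_{<N})$. The triangle and Jensen inequalities give
$$\mathbb E\big\|\mathbb E(\varphi^+_{\sigma_a}\mid z_{<N})-\varphi^+_{\sigma_a}\big\|_+\le2\,\mathbb E\|\varphi^+_{\sigma_{\hat a}}-\varphi^+_{\sigma_a}\|_+\le\omega/25.$$
Therefore
$$\sup_{p\in\mathcal P}\mathbb E\,\mathrm{TV}\big(\hat h,\ p(\cdot\mid z_{<N})\big)\ge c\,(N+mN/A)^{-s/(2s+D)}.\tag{11}$$

### C.4 Step 4: The lower bound for the joint law

For densities $p$ and $q$, the triangle inequality gives
$$\mathbb E_p\,\mathrm{TV}\big(p(\cdot\mid z_{<N}),\ q(\cdot\mid z_{<N})\big)\le2\,\mathrm{TV}(p,q).\tag{12}$$
So the bound (11) also holds for estimating $p$. Taking $A=1$ proves the first claim of (b).

For a regular design, $A/N\ge ce^{c\kappa}$ because $N\le\kappa^{1/\gamma}$. If $m\ge A/100$, then $T\le101mN/A$ and the second claim follows. If $m<A/100$, apply Lemma 4(i) to the types, with no perturbation on the second half. Take $\Gamma_a=\{\hat a=a\}$, $e^\lambda=A$, $\delta=1/100$ and $R=10m$. The risk is then at least $3/4$. ∎

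## Appendix D. Proofs of Theorems 3 and 4 and Proposition 1

*Proof of Theorem 3.* Let $E$ be the space of $S$-tuples of bounded functions with the maximum of the sup norms. Let $\Psi$ be the symmetrization of $(u_{(1)},\dots,u_{(N)})\mapsto\prod_iu_{(i)}^{v(i)}(z_i)$. It has norm at most one into $L^4(Q)$ for every probability measure $Q$. Telescoping the approximations from $\mathcal V_{2^j}$ gives $\mathcal H^S\subseteq CU$ with $d=CS$. By Lemma 1, $[\mathcal P]\le C_N$ in $L^2(Q)$, uniformly in $Q$.

Members of $\mathcal P$ take values in $[B^{-N},B^N]$. Hence the functions $\ell_q=\log(q/p)$, $q\in\mathcal P$, are uniformly bounded and obey an entropy bound of the same form. They also satisfy $\mathbb E\ell_q\le-d^2(q,p)$ and $\mathbb E\ell_q^2\le C_Nd^2(q,p)$.

Theorem 2.1 of van der Vaart and Wellner (2011) applies to a bounded separable class with uniform entropy $O(\epsilon^{-r})$, $r<2$, and $L^2$ radius $O(t)$. It bounds the expected supremum of the empirical process by a constant times $t^{1-r/2}+t^{-r}m^{-1/2}$. For $t\ge t_m=m^{-1/(2+r)}$ the first term dominates.

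The empirical mean of $\ell_{\hat p}$ is at least $-1/m\ge-t_m^2$. If $2^{j-1}t_m<d(\hat p,p)\le2^jt_m$ with $j\ge2$, it therefore exceeds the population mean by at least $4^{j-2}t_m^2$. By Markov's inequality, this event has probability at most $C_N2^{-j(1+r/2)}$. Multiplying by $2^jt_m$ and summing over $j$ proves the theorem. ∎

*Proof of Theorem 4.* The lower bound is (11), since $n/A\le Ce^{-cn^\gamma}$.

For the upper bound we take the better of two predictors. The first is the conditional density of the estimator in Theorem 2(a). By (12) its risk is at most $e^{Cn^\gamma}m^{-s/(2s+D)}$.

The second ignores the other groups. Given the new group's effect $\theta$, its history is an independent sample from $h_\theta$. Theorem 2(a) with $N=1$ yields $\hat h$ with $\mathbb E\,\mathrm{TV}(\hat h,h_\theta)\le Cn^{-s/(2s+D)}$. The oracle predictor is $\mathbb E(h_\theta\mid z_{<n})$, so by convexity the same bound holds for the distance to it. ∎

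*Proof of Proposition 1.* Suppose that every output law of a channel is within Kullback–Leibler divergence $t$ of one of $M$ fixed laws. Comparison with their uniform mixture bounds the mutual information by $\log M+t$.

Apply this to the channel from $(h^1,\dots,h^S)$ to the group, using the blocks of Appendix A.2. By (2), $t\le C\sum_vn_vJ_v^{-2/r}=C\kappa$. Data processing gives $I^*\le C\kappa$.

Next apply it to a Hellinger net of $\mathcal F$ of radius $b^{-1/(2+r)}$. Proposition 2 and (2) give $I^*\le e^{C\nu}b^\gamma+C\nu b^\gamma$.

For a regular design, Fano's inequality applied to the types of Appendix C.2 gives $I^*\ge0.99\log A-\log2$. Also $I^*\ge c$, since one observation carries positive information about a choice between two fixed members of $\mathcal H$. Together these give $I^*\ge c\kappa$.

In any hierarchical design we may let $h_\theta$ depend on the top-level effect alone. This reproduces the one-level design with $N$ observations, which is regular. Hence $I^*\ge cN^\gamma$. ∎
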